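# On the Lipschitz Stability of Expressive Positional Encodings: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian eigenvectors give graph networks a notion of position, but they can change abruptly when the graph is perturbed. Huang et al. (2024) proved that their Stable and Expressive Positional Encodings (SPE) are nevertheless Hölder continuous in the Laplacian. Their proof clusters the spectrum, applies the Davis–Kahan and Hoffman–Wielandt theorems, and optimizes a threshold. We give a proof that needs none of these steps. A classical averaging identity reduces the problem to matchings between the two spectra, and only two cases remain: (1) the matching *respects* the spectral cutoff, and equivariance gives the bound; (2) it *crosses* the cutoff, and the eigengap gives the bound. The proof assumes nothing beyond the spectral theorem. It also yields more than the original theorem: SPE is Lipschitz continuous, and both the square-root term and the explicit dependence on the number of eigenvectors can be removed.

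## 1 Introduction

Graph neural networks and graph transformers often use Laplacian eigenvectors as positional encodings. These vectors are determined only up to a choice of basis in each eigenspace, which has motivated basis invariant architectures (Lim et al., 2023). A stronger requirement is *stability*: nearby Laplacians should receive nearby encodings. This is delicate, because a small perturbation can rotate the eigenvectors of two close eigenvalues by a large angle (Wang et al., 2022).

Huang et al. (2024) meet this requirement with SPE, which weights the lowest $d$ eigenvectors by permutation equivariant functions of their eigenvalues. Their main theorem bounds the effect of a perturbation of size $\varepsilon$ by a quantity of order $d^{5/4}\sqrt{\varepsilon}+(1+d/\gamma)\varepsilon$, where $\gamma$ is the eigengap at the cutoff. The proof follows the movement of eigenspaces, so most of its work goes into clusters of close eigenvalues.

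**Main contributions.** We compare the two spectra through a **random matching**, a device that goes back to Hoffman & Wielandt (1953), and never estimate the movement of an eigenspace.

- We give a short, self-contained proof of the stability theorem, with the same hypotheses and constants. Its only ingredient beyond linear algebra is Birkhoff's theorem, whose one-paragraph proof is included.
- The same argument gives a bound of order $(1+1/\gamma)\varepsilon$, which is never larger than the linear term of the original bound.

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_{\mathsf F}$, and $\Pi(n)$ is the set of $n\times n$ permutation matrices. For a vector $x$ and a permutation $\pi$ of its indices, $x_\pi$ is the vector with entries $x_{\pi(i)}$.

**Laplacians and the eigengap.** The normalized Laplacian $I-D^{-1/2}AD^{-1/2}$ of an undirected graph is real and symmetric, with spectrum in $[0,2]$. We use no other property, so we call any such $n\times n$ matrix $L$ a Laplacian. Write
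$$L=U\operatorname{diag}(\mu)U^\top,\qquad U^\top U=I,\qquad \mu_1\le\dots\le\mu_n .$$
Fix $d\in[n]$. Then $\mathrm{EVD}(L)=(V,\lambda)$ consists of the first $d$ columns of $U$ and the first $d$ entries of $\mu$. All results hold for every choice of $U$. The eigengap is $\gamma=\mu_{d+1}-\mu_d$, with $\gamma=+\infty$ when $d=n$. Primed symbols refer to a second Laplacian $L'$ of the same size.

**Permutation equivariance.** A map $\phi:\mathbb R^d\to\mathbb R^d$ is equivariant if $\phi(x_\sigma)=\phi(x)_\sigma$ for every permutation $\sigma$ of $[d]$. A map $\rho:\mathbb R^{n\times n\times m}\to\mathbb R^{n\times p}$ is equivariant if $\rho(PA_1P^\top,\dots,PA_mP^\top)=P\rho(A_1,\dots,A_m)$ for every $P\in\Pi(n)$.

## 3 Stability by Matching Eigenvalues

We first recall SPE and its stability theorem. We then state the stronger bound, explain the idea behind it, and compare the two arguments. Complete proofs are in Appendix A.

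### 3.1 SPE and its stability theorem

Each map $\phi:\mathbb R^d\to\mathbb R^d$ defines a *channel* $F_\phi$, and SPE passes $m$ channels to a network $\rho$:
$$F_\phi(V,\lambda)=V\operatorname{diag}(\phi(\lambda))V^\top,\qquad \mathrm{SPE}(V,\lambda)=\rho\big(F_{\phi_1}(V,\lambda),\dots,F_{\phi_m}(V,\lambda)\big).$$

**Assumption 3.1.** The networks satisfy the following conditions.

- The maps $\phi_1,\dots,\phi_m$ and $\rho$ are equivariant.
- $\|\phi_\ell(x)-\phi_\ell(y)\|\le K_\ell\|x-y\|$ for all $x,y\in\mathbb R^d$.
- $\|\rho(A_1,\dots,A_m)-\rho(A'_1,\dots,A'_m)\|_{\mathsf F}\le J\sum_\ell\|A_\ell-A'_\ell\|_{\mathsf F}$ for all inputs.

As in Huang et al. (2024), put $M_\ell=\sup_{x\in[0,2]^d}\|\phi_\ell(x)\|$ and
$$\alpha_1=2J\sum_{\ell=1}^m K_\ell,\qquad \alpha_2=4\sqrt2\,J\sum_{\ell=1}^m M_\ell,\qquad \alpha_3=J\sum_{\ell=1}^m K_\ell .$$

**Theorem 3.1** (Stability of SPE; Huang et al., 2024, Theorem 3.1). *Suppose Assumption 3.1 holds. Let $L,L'$ be Laplacians, where $L$ has eigengap $\gamma>0$. Let $P_*$ minimize $\|L-PL'P^\top\|_{\mathsf F}$ over $P\in\Pi(n)$, and let $\varepsilon$ be the minimum. Then*
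$$\|\mathrm{SPE}(\mathrm{EVD}(L))-P_*\,\mathrm{SPE}(\mathrm{EVD}(L'))\|_{\mathsf F}\le(\alpha_1+\alpha_2)\,d^{5/4}\sqrt\varepsilon+\Big(\alpha_2\frac d\gamma+\alpha_3\Big)\varepsilon. \tag{1}$$

The original statement prints $P_*LP_*^\top$ for $P_*L'P_*^\top$. We have restored the prime, which is present in its proof.

### 3.2 SPE is Lipschitz continuous

Our main result strengthens Theorem 3.1.

**Theorem 3.2** (Lipschitz stability of SPE). *Suppose Assumption 3.1 holds. Let $L,L'$ be Laplacians, where $L$ has eigengap $\gamma>0$. Then for every $P\in\Pi(n)$,*
$$\|\mathrm{SPE}(\mathrm{EVD}(L))-P\,\mathrm{SPE}(\mathrm{EVD}(L'))\|_{\mathsf F}\le\Big(\frac{\alpha_2}{2\gamma}+\alpha_3\Big)\|L-PL'P^\top\|_{\mathsf F}. \tag{2}$$

Taking $P=P_*$ proves Theorem 3.1, since $1/2\le d$ and the square-root term in (1) is nonnegative. No eigengap is required of $L'$, and the perturbation need not be small.

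Because $\rho$ is equivariant and Lipschitz, it is enough to bound a single channel.

**Proposition 3.1** (One channel). *Let $\phi:\mathbb R^d\to\mathbb R^d$ be equivariant and $K$-Lipschitz, with $\|\phi\|\le M$ on $[0,2]^d$. Let $\mathrm{EVD}(L)=(V,\lambda)$ and $\mathrm{EVD}(L')=(V',\lambda')$, where $L$ has eigengap $\gamma>0$. Then*
$$\|F_\phi(V,\lambda)-F_\phi(V',\lambda')\|_{\mathsf F}\le\max\Big\{K,\frac{2\sqrt2\,M}{\gamma}\Big\}\,\|L-L'\|_{\mathsf F}. \tag{3}$$

The idea is to match the $i$-th eigenvector of $L$ to the $j$-th eigenvector of $L'$ with probability equal to their squared inner product. The squares of both norms in (3) are then averages over the **same** random matching, so we can compare them one matching at a time. If retained eigenvalues are matched only to retained ones, the matching permutes the input of $\phi$, and equivariance gives the constant $K$. Otherwise the matched spectra are at distance at least $\gamma/\sqrt2$, while the outputs are at distance at most $2M$.

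**Remark 3.1** (Omitting the zero eigenvalue). The appendix of Huang et al. (2024) uses a different convention from their main text. There, both Laplacians have kernel spanned by $\mathbf 1$, the $d$ smallest *positive* eigenvalues are retained, and $\gamma$ is the gap above the last of these. Theorem 3.2 holds unchanged under this convention too (Appendix A.2).

### 3.3 Where the square root came from

The original proof cuts the spectrum at every gap of size at least $\delta$ and rounds the eigenvalues in each cluster to a common value. It applies a Davis–Kahan bound (Yu et al., 2015) to each cluster, with a separate case for the cluster next to zero, and controls the eigenvalues by the Hoffman–Wielandt inequality. Rounding costs $\alpha_1d^{3/2}\delta$, and rotating the clusters costs $\alpha_2d\varepsilon/\delta$. Balancing these costs produces $d^{5/4}\sqrt\varepsilon$.

The matching argument has no threshold to balance, because gaps between retained eigenvalues never enter it. It also adds no prerequisite, since Birkhoff's theorem is already the basis of Hoffman and Wielandt's proof of their inequality.

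## 4 Related Works

**Stable positional encodings.** Wang et al. (2022) proved stability in terms of the cutoff gap for an encoding that ignores eigenvalues. Theorem 3.1 is due to Huang et al. (2024), and we know of no earlier proof of it besides theirs. Our reduction to one channel is also their first step. Geisler et al. (2024) use the theorem to analyze their own encoding. Zhou et al. (2026) treat a different architecture by clustering eigenvalues, and their bound also has a square-root term. Kanatsoulis et al. (2025) generate encodings with graph neural networks and use the stability bounds of those networks.

**Lipschitz functions of matrices.** A scalar Lipschitz function keeps its Lipschitz constant when applied to symmetric matrices under the Frobenius norm (Kittaneh, 1985; Wihler, 2009). The closest result to Proposition 3.1 is that of Carlsson (2018, Theorem 3.3), which extends this to vector fields acting on the whole spectrum. It contains the case $d=n$ of the proposition. Its proof uses Fréchet derivatives, contour integrals and smoothing, although Carlsson remarks that substochastic matrices can also give results of this type. The theorem requires equal eigenvalues to receive equal values. Truncation violates this condition when $\mu_d=\mu_{d+1}$, so the theorem does not apply directly for $d<n$.

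**Averaging over permutations.** Lemma A.1 below is the argument of Hoffman & Wielandt (1953), based on Birkhoff (1946). Andersson et al. (2016) use one convex combination of permutations, with phases, for both the input and the output of a scalar function of singular values. We use the identity in the same way. What we add is the two-case estimate (4), which handles the truncation using the gap of only one matrix, and its application to SPE.

## 5 Conclusion

The stability of SPE follows by averaging an elementary inequality over matchings of two spectra. This replaces the clustering, the perturbation theorems and the threshold of the original proof. It also upgrades the conclusion from Hölder to Lipschitz continuity.

## References

F. Andersson, M. Carlsson, and K.-M. Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. *Proceedings of the American Mathematical Society*, 144:1867–1875, 2016.

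G. Birkhoff. Tres observaciones sobre el álgebra lineal. *Universidad Nacional de Tucumán, Revista A*, 5:147–151, 1946.

M. Carlsson. Perturbation theory for Hermitian matrix-functions based on vector-fields. arXiv:1811.08358, 2018.

S. Geisler, A. Kosmala, D. Herbst, and S. Günnemann. Spatio-spectral graph neural networks. arXiv:2405.19121, 2024.

A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Mathematical Journal*, 20:37–39, 1953.

Y. Huang, W. Lu, J. Robinson, Y. Yang, M. Zhang, S. Jegelka, and P. Li. On the stability of expressive positional encodings for graphs. In *ICLR*, 2024. arXiv:2310.02579.

C. I. Kanatsoulis et al. Learning efficient positional encodings with graph neural networks. arXiv:2502.01122, 2025.

F. Kittaneh. On Lipschitz functions of normal operators. *Proceedings of the American Mathematical Society*, 94(3):416–418, 1985.

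D. Lim, J. Robinson, L. Zhao, T. Smidt, S. Sra, H. Maron, and S. Jegelka. Sign and basis invariant networks for spectral graph representation learning. In *ICLR*, 2023.

H. Wang, H. Yin, M. Zhang, and P. Li. Equivariant and stable positional encoding for more powerful graph neural networks. In *ICLR*, 2022.

T. P. Wihler. On the Hölder continuity of matrix functions for normal matrices. *Journal of Inequalities in Pure and Applied Mathematics*, 10(4), Article 91, 2009.

Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.

J. Zhou, C. Zhou, X. Wang, P. Li, and M. Zhang. Towards stable, globally expressive graph representations with Laplacian eigenvectors. In *KDD*, 2026. arXiv:2410.09737.

## A Deferred Proofs

### A.1 Proof of Proposition 3.1

*Proof.* Let $C=\max\{K,2\sqrt2M/\gamma\}$. Pad the outputs of $\phi$ with zeros to obtain $a=(\phi(\lambda),0)$ and $a'=(\phi(\lambda'),0)$ in $\mathbb R^n$. Then
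$$F_\phi(V,\lambda)=U\operatorname{diag}(a)U^\top,\qquad F_\phi(V',\lambda')=U'\operatorname{diag}(a')U'^\top .$$
We claim that every permutation $\pi$ of $[n]$ satisfies
$$\|a-a'_\pi\|\le C\,\|\mu-\mu'_\pi\|. \tag{4}$$

**Case 1: $\pi([d])=[d]$.** Let $\sigma$ be the restriction of $\pi$ to $[d]$. Equivariance gives $a'_\pi=(\phi(\lambda'_\sigma),0)$, so
$$\|a-a'_\pi\|=\|\phi(\lambda)-\phi(\lambda'_\sigma)\|\le K\|\lambda-\lambda'_\sigma\|\le K\|\mu-\mu'_\pi\|.$$

**Case 2: $\pi([d])\ne[d]$.** Some index leaves $[d]$ and another enters it, so there are $i\le d<j$ with $\pi(j)\le d<\pi(i)$. Hence
$$\gamma\overset{(a)}{\le}(\mu_j-\mu'_{\pi(j)})-(\mu_i-\mu'_{\pi(i)})\overset{(b)}{\le}\sqrt2\,\|\mu-\mu'_\pi\|,$$
where (a) uses $\mu_j-\mu_i\ge\gamma$ and $\mu'_{\pi(i)}\ge\mu'_{\pi(j)}$, and (b) is the Cauchy–Schwarz inequality. Therefore
$$\|a-a'_\pi\|\le2M\le\frac{2\sqrt2\,M}{\gamma}\,\|\mu-\mu'_\pi\|.$$

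This proves (4). Now let $\pi$ be the random permutation that Lemma A.1 associates with $U$ and $U'$. Applying that lemma to $(a,a')$ and to $(\mu,\mu')$ gives
$$\|F_\phi(V,\lambda)-F_\phi(V',\lambda')\|_{\mathsf F}^2=\mathbb E\|a-a'_\pi\|^2\le C^2\,\mathbb E\|\mu-\mu'_\pi\|^2=C^2\|L-L'\|_{\mathsf F}^2.\qquad\square$$

### A.2 Proof of Theorem 3.2

*Proof.* Put $L''=PL'P^\top$. The pair $(PV',\lambda')$ is a valid choice of $\mathrm{EVD}(L'')$. Thus
$$\begin{aligned}
\|\mathrm{SPE}(V,\lambda)-P\,\mathrm{SPE}(V',\lambda')\|_{\mathsf F}
&\overset{(a)}{=}\|\mathrm{SPE}(V,\lambda)-\mathrm{SPE}(PV',\lambda')\|_{\mathsf F}\\
&\overset{(b)}{\le}J\sum_{\ell=1}^m\|F_{\phi_\ell}(V,\lambda)-F_{\phi_\ell}(PV',\lambda')\|_{\mathsf F}\\
&\overset{(c)}{\le}J\sum_{\ell=1}^m\Big(\frac{2\sqrt2\,M_\ell}{\gamma}+K_\ell\Big)\|L-L''\|_{\mathsf F}\\
&=\Big(\frac{\alpha_2}{2\gamma}+\alpha_3\Big)\|L-L''\|_{\mathsf F},
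\end{aligned}$$
where (a) uses the equivariance of $\rho$, (b) uses its Lipschitz bound, and (c) is Proposition 3.1. $\square$

**The convention of Remark 3.1.** Here $L$ and $L''$ both have kernel spanned by $\mathbf 1$, and only step (c) needs checking. Let the columns of $B\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. The eigenvalues of $B^\top LB$ and $B^\top L''B$ are the positive eigenvalues of $L$ and $L''$. Apply Proposition 3.1 to these smaller matrices, with decompositions $(B^\top V,\lambda)$ and $(B^\top PV',\lambda')$. This gives (c), because $F_\phi(B^\top V,\lambda)=B^\top F_\phi(V,\lambda)B$, likewise for $PV'$, and $\|B^\top XB\|_{\mathsf F}=\|X\|_{\mathsf F}$ for every symmetric $X$ with $X\mathbf 1=0$.

### A.3 Auxiliary results

Both lemmas are classical. We prove them to keep the argument self-contained.

**Lemma A.1** (Averaging identity; after Hoffman & Wielandt, 1953). *For any orthogonal $U,U'\in\mathbb R^{n\times n}$, there is a random permutation $\pi$ of $[n]$ such that, for all $x,y\in\mathbb R^n$,*
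$$\|U\operatorname{diag}(x)U^\top-U'\operatorname{diag}(y)U'^\top\|_{\mathsf F}^2=\mathbb E\|x-y_\pi\|^2 .$$

*Proof.* The matrix $W=U^\top U'$ is orthogonal, so every row and column of $(W_{ij}^2)$ sums to $1$. By Lemma A.2, there is a random permutation with $\Pr[\pi(i)=j]=W_{ij}^2$. Multiplying by $U^\top$ on the left and $U'$ on the right preserves the Frobenius norm, so the left-hand side equals
$$\|\operatorname{diag}(x)W-W\operatorname{diag}(y)\|_{\mathsf F}^2=\sum_{i,j}W_{ij}^2(x_i-y_j)^2=\mathbb E\sum_i(x_i-y_{\pi(i)})^2.\qquad\square$$

**Lemma A.2** (Birkhoff, 1946). *A nonnegative square matrix $S$ whose rows and columns each sum to $1$ is a convex combination of permutation matrices.*

*Proof.* We induct on the number of non-integer entries. If there are none, $S$ is a permutation matrix. Otherwise, view these entries as the edges of a bipartite graph between rows and columns. No vertex has degree one, since all row and column sums are integers. The graph therefore contains a cycle, necessarily of even length. Let $E$ have entries alternating between $+1$ and $-1$ along this cycle and $0$ elsewhere, so that its rows and columns sum to $0$. Take the largest $s,t>0$ for which $S+sE$ and $S-tE$ have all entries in $[0,1]$. Both matrices satisfy the hypothesis and have fewer non-integer entries than $S$. Since $S$ lies on the segment between them, the claim follows by induction. $\square$
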